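# Debiasing Graph Crawls: The Degree Distribution with a Fixed Budget per Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crawling from random seeds is a standard way to sample a large graph, and it is known to distort the degree distribution. The SADDLES algorithm of Eden, Jain, Pinar, Ron and Seshadhri avoids the distortion by replacing both the sampler and the estimator. We ask whether replacing the estimator would have been enough.

We study crawls that fix the number of queries for each uniform random seed before seeing it. Our estimator, REINS, turns plain random walks of logarithmic length into a $(1\pm\varepsilon)$-approximation of the whole cumulative degree distribution. It uses $\widetilde O(n/y)$ queries on any graph without isolated vertices, where the *$y$-index* combines degrees with core numbers. For fixed $\varepsilon$, its cost at each degree threshold $d\ge3$ is optimal among fixed-budget crawls up to logarithmic factors, as witnessed by two extensions of the given graph.

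For distributions within a constant factor of a power law with exponent $\gamma>2$, fixed-budget crawls match the SADDLES bound, up to logarithmic factors, exactly when $\gamma\le(3+\sqrt5)/2$. For sparse graphs that are only bounded below by a power law, their worst-case cost is polynomially larger for every $\gamma>2$, and linear for $\gamma\ge3$. For both classes we also determine, up to logarithmic factors, the trade-off between the total cost and a cap on the queries per seed.

## 1 Introduction

Many network measurements follow one recipe: pick a random vertex, explore around it for a while, and start again. Random walks with jumps and forest fires are examples. Such crawls reach the high-degree vertices that uniform sampling misses. However, they reach them at rates that depend on unseen parts of the graph, so it is unclear how to weight the observations.

Eden, Jain, Pinar, Ron and Seshadhri [EJPRS] gave an algorithm, SADDLES, that provably estimates the degree distribution at all scales and is sublinear when the tail is fat. In their experiments, rescaled counts from the classical crawls were far off, especially in the tail. There are two possible explanations. The crawls may collect enough information and be processed with the wrong estimator, or the information may not be there. The difference matters to anyone who already holds crawl data.

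*Can an ordinary crawl, with the best possible estimator, do as well as SADDLES?*

### 1.1 Problem description

Let $G$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertices. The number $n$ is known. Let $N(x)$ be the number of vertices of degree at least $x$. The sequence $\{N(d)\}$ is the *ccdh* of $G$. Following [EJPRS], $\{\widetilde N(d)\}$ is an *$(\varepsilon,\varepsilon)$-estimate* if, for all positive integers $d$,
$$(1-\varepsilon)N((1+\varepsilon)d)\le \widetilde N(d)\le(1+\varepsilon)N((1-\varepsilon)d).$$

**The query model.** We use the Standard Model (SM) of [EJPRS]. An algorithm may ask for a uniform random vertex, which we call a *seed*. It may also ask for the degree, or a uniform random neighbor, of a vertex it has seen. Each neighbor query is *charged* to one seed. It must be made at that seed, or at a vertex returned by an earlier query charged to that seed. Every SM algorithm can be accounted for in this way.

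**Definition 1.1.** A *fixed-budget crawl* is an SM algorithm that announces a number $b\ge 0$ before drawing each seed, and charges at most $b$ neighbor queries to that seed. Its *cost* is the sum of $1+b$ over all seeds.

Budgets may be random and may depend on everything seen earlier. Within its budgets the crawl is fully adaptive, and its estimator is arbitrary. The definition covers:

- vertex sampling;
- random walks with a constant jump probability;
- walks of predetermined length, under any rule that makes one neighbor query per step;
- subcritical forest fires implemented with neighbor queries, where the branching tree is drawn in advance.

It does not cover SADDLES or one-wave snowball sampling. Both spend more queries on seeds of higher degree.

### 1.2 Our contributions

- **Plain walks can be debiased.** REINS (Reweighted Estimates from INdependent Seeds) needs only the degrees along short random walks from uniform seeds. It assumes nothing about connectivity, mixing time or arboricity.
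- **Core numbers govern the cost.** We bound the cost of REINS at each threshold $d$ using $N(d)$ and one quantile of the core numbers. For $d\ge3$, we prove a nearly matching lower bound for all fixed-budget crawls.
- **Exponents for power laws.** We find the optimal exponent for two classes of power-law graphs, and hence exactly when a fixed budget costs a polynomial factor.
- **From crawls to SADDLES.** On these classes, allowing up to $B$ queries per seed and paying only for those used saves a factor of about $B$, until the SADDLES bound is reached.

The results are theoretical. We have not optimized constants or run experiments.

### 1.3 Theoretical results in detail

Throughout, $0<\varepsilon\le1/4$, and $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $\log n$ and $1/\varepsilon$.

We begin with power laws. Fix $\gamma>2$ and a constant $C$ that is sufficiently large in terms of $\gamma$. The *one-sided class* consists of the graphs with $m\le Cn$ and $N(d)\ge\lfloor n/(Cd^{\gamma-1})\rfloor$ for all $d$. This is the power-law class of [EJPRS] with bounded average degree. The *two-sided class* also requires $N(d)\le Cn/d^{\gamma-1}$. On both classes, SADDLES makes $\widetilde O(n^{1-1/\gamma})$ queries.

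**Theorem 1.2.** *Fix $\gamma$, $C$ and $\varepsilon$, and put*
$$
\theta=\begin{cases}\min\left\{1,\ \frac{\gamma-1}{2}\right\}&\text{for the one-sided class,}\\[4pt] \max\left\{1-\frac1\gamma,\ 1-\frac1{(\gamma-1)^2}\right\}&\text{for the two-sided class.}\end{cases}
$$
*Consider the task of producing an $(\varepsilon,\varepsilon)$-estimate with probability at least $2/3$ on every graph of the class.*

1. *The optimal worst-case expected cost of a fixed-budget crawl is $\Omega(n^\theta)$ and $\widetilde O(n^\theta)$.*
2. *Let $B\ge c\log^2 n$ for a sufficiently large constant $c$. Among SM algorithms that charge at most $B$ neighbor queries to each seed, the optimal worst-case expected number of queries is $\widetilde\Theta(n^{1-1/\gamma}+n^\theta/B)$.*

In the two-sided class, $\theta=1-1/\gamma$ exactly when $(\gamma-1)^2\le\gamma$, that is, when $\gamma\le(3+\sqrt5)/2\approx2.618$. For example, up to logarithmic factors:

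| $\gamma$ | SADDLES | Fixed budget, two-sided | Fixed budget, one-sided |
|---|---|---|---|
| $2.5$ | $n^{3/5}$ | $n^{3/5}$ | $n^{3/4}$ |
| $3$ | $n^{2/3}$ | $n^{3/4}$ | $n$ |

On general graphs, SADDLES makes $\widetilde O(n/h+m/z^2)$ queries. Here $h$ is the largest $d$ with $N(d)\ge d$, and $z^2=\min_{d:N(d)>0}dN(d)$. Crawls call for a third index. The *core number* of a vertex is the largest $k$ such that the vertex lies in a subgraph of minimum degree at least $k$.

**Definition 1.3.** Let $\beta=\varepsilon/12$. For $d$ with $N(d)>0$, let $\kappa(d)$ be the $\lceil\beta d\rceil$-th largest core number, counted with multiplicity, and let
$$q(d)=\frac{n}{N(d)}\min\left\{1,\frac{\kappa(d)}d\right\}.$$
The *$y$-index* is
$$y=\min_{d:N(d)>0}N(d)\max\left\{1,\frac d{\kappa(d)}\right\},$$
so that $n/y=\max_d q(d)$.

**Theorem 1.4.** *From simple random walks of length $O(\log n)$, started at uniform seeds and of total length $\widetilde O(n/y)$, REINS outputs $\widetilde N(d)\in(1\pm\varepsilon)N(d)$ for all $d$, with high probability. For a single $d$ with $N(d)>0$, total length $\widetilde O(q(d))$ suffices.*

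**Theorem 1.5.** *Let $G$ be any graph without isolated vertices, and let $d\ge3$ satisfy $N(d)>0$. There are graphs $G_0,G_1$ on a common vertex set, each obtained from $G$ by adding $O(n)$ vertices in new components, with the following properties.*

1. *In both, the value of $q(d)$ is at most a constant times its value in $G$.*
2. *Suppose a fixed-budget crawl outputs an $(\varepsilon,\varepsilon)$-estimate, or just a $(1\pm\varepsilon)$-estimate of the ccdh at $d$, with probability at least $2/3$ on each of them. Then its expected cost on $G_0$ is $\Omega(q(d))$, where $q(d)$ is computed in $G$.*

Thus the two theorems match threshold by threshold. If $G$ has a vertex of degree at least 3, then $q(1),q(2)\le3q(3)$, so the best choice of $d$ gives the lower bound $\Omega(n/y)$.

Finally, a variant of REINS makes $\widetilde O\big(n/h+m/z^2+n/(yB)\big)$ expected queries while charging $\widetilde O(B)$ to each seed (Theorem 3.2). As in [EJPRS], sample sizes are parameters of the algorithms. They may be set using lower bounds on $h,z,y$ and an upper bound on $m$.

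### 1.4 Challenges and Main Idea

A short walk has not mixed, so dividing by the degree does not remove its bias. Its true visiting probabilities depend on edges that we never see.

Suppose instead that the walk stops at each vertex $v$ with probability $\alpha/(d_v+\alpha)$. Started from a uniform seed, this walk crosses every directed edge equally often in expectation, on every graph. The stopping coins can be tossed *after* a plain walk has been recorded. The only remaining bias comes from records that end before the coins say to stop, and this bias is always downward.

We show that, outside a dense core, the coins stop the walk quickly once $\alpha$ is well above the core numbers. A core with fewer than $\beta d$ vertices can be ignored at threshold $d$, however dense it is, since it supplies at most a $\beta$ fraction of the neighbors of a vertex of degree at least $d$. This explains the quantile $\kappa(d)$. The estimator never needs to learn $\kappa(d)$. Every $\alpha$ underestimates in expectation, so it tries all powers of two and keeps the largest well-supported answer.

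For the lower bound, we hide hubs among a few vertices of moderate degree. A seed rarely lands there, and many neighbor queries are then needed to reach a hub. SADDLES pays for those queries only when the seed warrants them. A fixed-budget crawl must reserve them in advance.

### 1.5 Related Work

The accuracy notion, the indices $h$ and $z$, and the weights used in §4 come from [EJPRS]. Bishnu, Chanda and Mishra [BCM25] prove nearly tight worst-case bounds of order $\min\{n,m/h\}$ in streams and in a query model with uniform edge samples. They also study algorithms whose queries are all fixed in advance. That restriction differs from ours, and edge samples are not available in the SM.

Ribeiro and Towsley [RT12] analyze the errors of several samplers on the degree distribution. Zhang, Kolaczyk and Spencer [ZKS15] correct sampling bias by solving an inverse problem. Kurant, Markopoulou and Thiran [KMT11] correct breadth-first samples under a random graph model. Shah [Sh26] proves lower bounds for matching size when the query trees are fixed in advance.

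The closest algorithmic work is by Eden, Ron and Rosenbaum [ERR19]. Given a bound $a$ on the arboricity, they sample almost uniform edges using short walks with degree-based rejection. Combining their sampler with the weights of [EJPRS] gives an $\widetilde O(na/z^2)$ bound for the ccdh. Core numbers are less than $2a$, so $n/y=O(na/z^2)$ always, and the improvement can be polynomial. In the two-sided class with $\gamma=3$, a clique on $n^{1/3}$ vertices makes $na/z^2$ of order $n^{5/6}$, while $n/y=O(n^{3/4})$.

Our stopping rule is the jump rule of Avrachenkov, Ribeiro and Towsley [ART10]; see also [AB18]. The symmetry of its stopping distribution is a known property of the forest matrix [CS97]. The quadratic form inequality in Lemma 4.2 is of the type proved for sparse graphs by Bonnefont, Golénia and Keller [BGK13]. Planting small components and rewiring edges towards a hidden hub are standard lower-bound devices [GR08, GRS11].

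## 2 Preliminaries

We write $\Gamma(v)$ for the neighborhood of $v$, $d_v$ for its degree, and $\bar d=2m/n$. The letter $c$ denotes a sufficiently large absolute constant.

**Theorem 2.1** (Chernoff bound [DP09]). *Let $S$ be a sum of independent random variables in $[0,M]$, with $\mathbf E[S]=\mu$. For $0<\eta<1$, we have $\Pr[|S-\mu|>\eta\mu]\le2\exp(-\eta^2\mu/(3M))$. For $t\ge6\mu$, we have $\Pr[S\ge t]\le2^{-t/M}$.*

**Claim 2.2.** *Let $S,M,\mu$ be as above, and let $\tau>0$. Except with probability $2\exp(-\varepsilon^2\tau/288)$, both of the following hold.*

1. *If $S\ge\tau M$, then $S\le(1+\varepsilon/4)\mu$.*
2. *If $\mu\ge2\tau M$, then $S\ge(1-\varepsilon/4)\mu\ge\tau M$.*

*Proof.* If $\mu\ge\tau M/6$, apply the first bound with $\eta=\varepsilon/4$. Otherwise the second bound gives $S<\tau M$ except with probability $2^{-\tau}$, and both statements are then vacuous. ∎

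### 2.1 More on the $y$-index

Core numbers are at most degrees, so $N(\kappa(d))\ge\beta d$. A subgraph of minimum degree $k$ has more than $k$ vertices, so $1\le\kappa(d)\le h$.

**Claim 2.3.** *Fix $d$ with $N(d)>0$. Let $\kappa=\kappa(d)$, and let $K$ be the set of vertices with core number greater than $\kappa$.*

1. *$|K|<\beta d$.*
2. *The edges not contained in $K$ can be oriented so that all tails lie outside $K$ and every out-degree is at most $\kappa$.*
3. *$dN(d)\le3\kappa n$.*

*Proof.* By the definition of $\kappa$, we have $|K|\le\lceil\beta d\rceil-1$.

Repeatedly deleting a vertex of current degree at most $\kappa$ leaves exactly $K$. Orient each deleted edge away from the endpoint deleted first. This proves (2).

There are at most $\kappa n$ deleted edges. Summing degrees over the vertices of degree at least $d$ gives
$$dN(d)\le2\kappa n+|K|N(d)\le2\kappa n+\beta dN(d),$$
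which proves (3). ∎

**Claim 2.4.** *For fixed $\gamma,C,\varepsilon$, every graph in either power-law class satisfies $n/y=O(n^\theta)$ and $n/h+m/z^2=O(n^{1-1/\gamma})$.*

*Proof.* Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we have $N(d)\ge n/(2Cd^{\gamma-1})$ whenever $N(d)>0$. Hence
$$q(d)=O\big(d^{\gamma-2}\min\{d,\kappa(d)\}\big).$$

In the one-sided class, $\kappa(d)\beta d\le2m$, so $q(d)=O(\min\{d^{\gamma-1},nd^{\gamma-3}\})$. For $\gamma<3$ this expression is largest at $d=\sqrt n$, where it is $O(n^{(\gamma-1)/2})$. For $\gamma\ge3$, use $q(d)\le n$.

In the two-sided class, $\kappa(d)=O((n/d)^{1/(\gamma-1)})$ and $d=O(n^{1/(\gamma-1)})$. For $d\le n^{1/\gamma}$ we get $q(d)=O(n^{1-1/\gamma})$. For larger $d$, the bound $d^{\gamma-2}(n/d)^{1/(\gamma-1)}$ is monotone in $d$. Its values at $n^{1/\gamma}$ and $n^{1/(\gamma-1)}$ are $n^{1-1/\gamma}$ and $n^{1-1/(\gamma-1)^2}$.

The last assertion is as in [EJPRS]. We have $h\ge\lfloor(n/C)^{1/\gamma}\rfloor$, and $dN(d)\ge\max\{d,\,n/(2Cd^{\gamma-2})\}=\Omega(n^{1/(\gamma-1)})$ whenever $N(d)>0$. ∎

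### 2.2 Stopped walks

For $\alpha>0$, the *$\alpha$-stopped walk* at a vertex $v$ stops with probability $\alpha/(d_v+\alpha)$. Otherwise it moves to a uniform neighbor. Thus it moves to each particular neighbor with probability $1/(d_v+\alpha)$.

Suppose the walk visits $X_0,X_1,\dots,X_T$ and then stops. Given a cutoff $L$ and a threshold $d$, its *score* is
$$W_{\alpha,d}=\sum_{t=1}^{\min\{T,L\}}\frac{\alpha}{d_{X_t}}\,\mathbf 1[d_{X_t}\ge d]\ \in\ [0,\,L\alpha/d].$$
The score depends only on the first $L$ moves. It can therefore be sampled from a recorded simple random walk of length $L$, by tossing the stopping coins along the record.

## 3 The Main Result and REINS

Given a failure probability $\delta\in(0,1)$, put $\tau=c\varepsilon^{-2}\log(n/(\varepsilon\delta))$. Let $\mathcal A$ be the set of powers of two in $[1,2n^2/\beta]$.

**Theorem 3.1.** *Let $L\ge2$ and $r\ge1$. With probability at least $1-\delta$, the output of REINS$(r,L)$ satisfies $\widetilde N(d)\le(1+\varepsilon)N(d)$ for all $d$, and $\widetilde N(d)\ge(1-\varepsilon)N(d)$ for all $d$ such that $N(d)>0$ and*
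$$r\ \ge\ 64\,\varepsilon^{-1}\tau L\,n^{2/L}\,q(d).$$

Taking $L=\lceil\log_2n\rceil+1$ gives $n^{2/L}\le4$ and proves Theorem 1.4. The cost for the whole ccdh is
$$O\big(\varepsilon^{-3}\log^2n\,\log(n/(\varepsilon\delta))\cdot n/y\big).$$

> **Algorithm REINS$(r,L)$**
>
> 1. Draw $r$ seeds. From each, take a simple random walk of $L$ steps and record the degrees. No queries are made after this step.
> 2. For each $\alpha\in\mathcal A$, toss the $\alpha$-stopping coins along every recorded walk.
> 3. For each $d=1,\dots,n$:
>    - Let $S_0$ be the number of seeds of degree at least $d$. If $S_0\ge\tau$, accept the candidate $nS_0/r$.
>    - For each $\alpha\in\mathcal A$, let $S_\alpha$ be the sum of the $r$ scores $W_{\alpha,d}$. If $S_\alpha\ge\tau L\alpha/d$, accept the candidate $nS_\alpha/r$.
>    - Output the largest accepted candidate as $\widetilde N(d)$, or $0$ if there is none.

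The *branching variant* has an integer parameter $\lambda\ge1$ and uses $L=\lceil\log_2n\rceil+1$. From each seed, and for each $\alpha\in\mathcal A$, it runs
$$\lambda_\alpha=\min\{\lambda,\lceil\alpha/\bar d\rceil\}$$
independent $\alpha$-stopped walks. Each walk makes no further queries once it stops or has moved $L$ times. Now $S_\alpha$ is the sum of $r\lambda_\alpha$ scores. Its candidate is $nS_\alpha/(r\lambda_\alpha)$, which is accepted if $S_\alpha\ge\tau L\alpha/d$ and $rd\ge4\tau n$. Everything else is unchanged.

**Theorem 3.2.** *Suppose*
$$r\ge c\,\tau L\left(\frac nh+\frac m{z^2}+\frac{n}{\varepsilon\lambda y}\right).$$
*With probability at least $1-\delta$, the branching variant outputs $\widetilde N(d)\in(1\pm\varepsilon)N(d)$ for all $d$. It makes $O(r|\mathcal A|L)$ queries in expectation, and never charges more than $\lambda|\mathcal A|L$ neighbor queries to a seed.*

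**The core theoretical bound.** Both theorems rest on the following statement, proved in §4.

**Theorem 3.3.** *Fix $\alpha>0$, $L\ge2$ and $d$ with $N(d)>0$. Let $\psi(v)$ be the expected score of the $\alpha$-stopped walk started at $v$.*

1. *$\psi(v)\le N(d)/d$ for every $v$.*
2. *$\sum_v\psi(v)\le N(d)$.*
3. *If $\alpha\ge\kappa(d)n^{2/L}/\beta$, then $\sum_v\psi(v)\ge(1-\varepsilon/4)N(d)$.*
4. *From a uniform seed, $\mathbf E[\min\{T,L\}]\le\bar d/\alpha$.*

Let $\alpha_d$ be the smallest power of two that satisfies the condition in (3). Then $\alpha_d\le24\kappa(d)n^{2/L}/\varepsilon$ and $\alpha_d\in\mathcal A$.

*Proof of Theorem 3.1.* Apply Claim 2.2 to each $S_0$ with $M=1$, and to each $S_\alpha$ with $M=L\alpha/d$. There are $n(|\mathcal A|+1)$ sums, so by the choice of $\tau$ all the conclusions hold with probability at least $1-\delta$.

Fix $d$ and write $N=N(d)$. If $N=0$, every sum is zero and so is the output. Otherwise every sum has mean at most $rN/n$, by Theorem 3.3(2). Hence every accepted candidate is at most $(1+\varepsilon/4)N$.

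Now assume the bound on $r$. If $\kappa(d)\ge d$, then $q(d)=n/N$ and $\mathbf E[S_0]=rN/n\ge2\tau$. The candidate from $S_0$ is accepted and is at least $(1-\varepsilon/4)N$.

If $\kappa(d)<d$, take $\alpha=\alpha_d$. Theorem 3.3(3) gives
$$\mathbf E[S_\alpha]\ \ge\ \Big(1-\frac\varepsilon4\Big)\frac{rN}n\ \ge\ \frac{48\,\tau Ln^{2/L}\kappa(d)}{\varepsilon d}\ \ge\ \frac{2\tau L\alpha}d.$$
This candidate is accepted and is at least $(1-\varepsilon/4)^2N\ge(1-\varepsilon)N$. ∎

*Proof of Theorem 3.2.* The bound per seed is immediate. By Theorem 3.3(4), the expected number of moves for one seed and one $\alpha$ is at most
$$(\alpha/\bar d+1)\min\{\bar d/\alpha,L\}\le1+L.$$
This gives the expected query count.

For accuracy, we may again assume $N=N(d)>0$. For each $\alpha$, let $\Psi_\alpha$ be the sum of $\psi(v)$ over the seeds. Apply Claim 2.2 to $S_0$, and to $\Psi_\alpha$ with $M=N/d$. Apply it also to $S_\alpha$ conditionally on the seeds, when its mean is $\lambda_\alpha\Psi_\alpha$. With probability at least $1-\delta$, all the conclusions hold for all $d$ and $\alpha$.

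If $rd\ge4\tau n$, then
$$\Psi_\alpha\le\max\{\tau N/d,\ (1+\varepsilon/4)rN/n\}=(1+\varepsilon/4)rN/n.$$
So every accepted candidate is at most $(1+\varepsilon/4)^2N\le(1+\varepsilon)N$.

If $d\le h$, then $N\ge h$ and $\mathbf E[S_0]\ge2\tau$. The candidate from $S_0$ is accepted and accurate.

If $d>h$, then $rd\ge4\tau n$ and $\kappa(d)<d$. Take $\alpha=\alpha_d\le96\kappa(d)/\varepsilon$. Since $\mathbf E[\Psi_\alpha]\ge(1-\varepsilon/4)rN/n\ge2\tau N/d$, we get
$$\Psi_\alpha\ge(1-\varepsilon/4)^2\,rN/n\ge rN/(2n).$$
Moreover,
$$\frac{n}{dN}\cdot\frac{\alpha}{\lambda_\alpha}\ \le\ \frac n{dN}\Big(\frac\alpha\lambda+\bar d\Big)\ \le\ \frac{96\,n}{\varepsilon\lambda y}+\frac{2m}{z^2}\ \le\ \frac r{4\tau L}.$$
Together these give $\lambda_\alpha\Psi_\alpha\ge2\tau L\alpha/d$. The candidate is accepted and is at least $(1-\varepsilon/4)^3N\ge(1-\varepsilon)N$. ∎

Theorem 3.1 also applies to the random walk with jumps that was tested in [EJPRS].

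**Corollary 3.4.** *Fix $\varepsilon$, $\delta$ and a jump probability $p\in(0,1)$. A random walk with uniform jumps, with its degrees and jump times recorded, yields an $(\varepsilon,\varepsilon)$-estimate with probability at least $1-\delta$ after $2^{O(\sqrt{\log n})}\,n/y$ expected steps.*

*Proof.* The segments between jumps are independent walks from uniform seeds. Their lengths are geometric and independent of the vertices visited. Take $L=\lceil\sqrt{\log_2n}\rceil+1$, and give REINS the first $L$ steps of the first $r$ segments of length at least $L$. Collecting these takes $O(r(1-p)^{-L})$ expected steps. Both $(1-p)^{-L}$ and $n^{2/L}$ are $2^{O(\sqrt{\log n})}$. ∎

## 4 Analysis of REINS

We now prove Theorem 3.3. Fix $\alpha,L,d$, write $N=N(d)$, and take $\kappa$ and $K$ from Claim 2.3. As in [EJPRS], define
$$\mathrm{wt}(w)=\sum_{u\in\Gamma(w):\,d_u\ge d}\frac1{d_u}.$$
Each vertex of degree at least $d$ contributes a total of $1$, so $\sum_w\mathrm{wt}(w)=N$. Since $G$ is simple, $\mathrm{wt}(w)\le N/d$.

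Let $F(v,w)$ be the probability that the $\alpha$-stopped walk from $v$ stops at $w$ after fewer than $L$ moves.

**Claim 4.1.** *The matrix $F$ is symmetric. For every $u\in\Gamma(w)$, the expected number of moves from $w$ to $u$ among the first $L$ moves of the walk from $v$ is $F(v,w)/\alpha$.*

*Proof.* The probability of following a given walk $v_0,\dots,v_t$ and then stopping is $\alpha\prod_{i=0}^t(d_{v_i}+\alpha)^{-1}$. This is unchanged by reversal, which proves symmetry.

At $w$, moving to $u$ is exactly $1/\alpha$ times as likely as stopping. Summing over the times $0,\dots,L-1$ proves the second assertion. ∎

The next lemma shows that walks started outside $K$ stop quickly.

**Lemma 4.2.** *For $w\notin K$, the walk from $w$ makes at least $L$ moves with probability at most*
$$\kappa/\alpha+n(\kappa/\alpha)^{L/2}.$$

*Proof.* Let $U=V\setminus K$. By Claim 2.3(2), a vertex of $U$ has at most $\kappa$ neighbors in $K$. At such a vertex, moving into $K$ is at most $\kappa/\alpha$ times as likely as stopping. The walk stops at most once. Summing over all times, it ever enters $K$ with probability at most $\kappa/\alpha$.

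It remains to bound the probability of making $L$ moves inside $U$. Let $A$ be the adjacency matrix of $G[U]$. Let $\Lambda$ be the diagonal matrix with entries $d_v+\alpha$ for $v\in U$, where degrees are taken in $G$. The probability in question is the $w$-th entry of $(\Lambda^{-1}A)^L\mathbf 1$.

Put $\eta=\sqrt{\kappa/\alpha}$ and use the orientation of Claim 2.3(2). For every $f\in\mathbb R^U$, summing over the oriented edges inside $U$,
$$|f^{\mathsf T}Af|\le\sum_{v\to u}\Big(\frac{f(v)^2}\eta+\eta f(u)^2\Big)\le\sum_{v\in U}\Big(\frac\kappa\eta+\eta d_v\Big)f(v)^2=\eta\,f^{\mathsf T}\Lambda f.$$
Hence the symmetric matrix $P=\Lambda^{-1/2}A\Lambda^{-1/2}$ has norm at most $\eta$. Since $(\Lambda^{-1}A)^L=\Lambda^{-1/2}P^L\Lambda^{1/2}$, the entry is at most
$$\eta^L\Big(\sum_{v\in U}\frac{d_v+\alpha}{d_w+\alpha}\Big)^{1/2}\le\eta^L n.\qquad∎$$

*Proof of Theorem 3.3.* A move to a vertex $u$ with $d_u\ge d$ adds $\alpha/d_u$ to the score. Claim 4.1 therefore gives
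$$\psi(v)=\sum_wF(v,w)\,\mathrm{wt}(w).$$
The rows of $F$ sum to at most $1$, which proves (1). By symmetry,
$$\sum_v\psi(v)=\sum_w\mathrm{wt}(w)\,\Pr[\text{the walk from $w$ makes fewer than $L$ moves}].\tag{$*$}$$
This is at most $N$, which proves (2).

For (3), the vertices of $K$ have total weight at most $|K|N/d\le\beta N$. Since $\kappa/\alpha\le\beta n^{-2/L}$, Lemma 4.2 shows that the probability in $(*)$ is at least $1-\beta-\beta^{L/2}\ge1-2\beta$ for every $w\notin K$. Thus $(*)$ is at least
$$(1-\beta)(1-2\beta)N\ge(1-3\beta)N=(1-\varepsilon/4)N.$$

For (4), the columns of $F$ also sum to at most $1$. From a uniform seed, each of the $2m$ directed edges is therefore crossed at most $1/(\alpha n)$ times in expectation during the first $L$ moves. ∎

## 5 Lower Bounds

### 5.1 Hiding the hubs

Fix a graph $G$, a threshold $d\ge3$ with $N=N(d)\ge1$, and an integer $k$ with $1\le k<d/2$. Put $j=\min\{N,k\}$ and $g=\lceil N/j\rceil$, so that $N\le gj\le2N$.

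A *block* has $2j$ *hubs* and $3d$ *supporters*. Arrange the supporters on a circle. Call a pair of supporters *short* if their circular distance is in $[1,k-j]$, and *long* if it is in $(k-j,k]$. There are two ways to place the edges.

- **Type 0.** Join all short pairs and all long pairs. Put a perfect matching on the hubs.
- **Type 1.** Join all short pairs. Join every supporter to every hub.

Supporters have degree $2k<d$ in both types. Hubs have degree $1$ in type 0 and degree $3d$ in type 1.

Let $G_i$ be the disjoint union of $G$ and $g$ blocks of type $i$, and let $N_i$ be its ccdh. Then
$$N_0(d)=N,\qquad N_1(d)\ge3N,\qquad N_1(3d)\ge2N.$$
No number is a $(1\pm\varepsilon)$-estimate of both $N_0(d)$ and $N_1(d)$. No sequence is an $(\varepsilon,\varepsilon)$-estimate for both graphs either. At threshold $2d$, it would have to be at most $5N/4$ and at least $3N/2$. So an algorithm that solves either task on both graphs *distinguishes* them, meaning that it identifies each with probability at least $2/3$.

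**Lemma 5.1.** *A fixed-budget crawl that distinguishes $G_0$ from $G_1$ has expected cost at least $nk/(18dN)$ on $G_0$. Any SM algorithm that distinguishes them draws at least $n/(3s)$ seeds in expectation on $G_0$, where $s$ is the number of added vertices.*

*Proof.* For each supporter, fix a bijection between its neighbors in $G_0$ and in $G_1$ that is the identity on short pairs. Couple the two runs by using the same internal coins and the same seeds. Answer neighbor queries identically in $G$, and through these bijections at supporters.

Call a query in the run on $G_0$ *revealing* if it returns a hub as a seed, or if it is a neighbor query answered along a long pair. Before the first revealing query no hub has been seen, and all other vertices have the same degree in both graphs. The runs therefore agree up to that point. Hence a revealing query occurs with probability at least $1/3$.

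We bound the expected number of revealing queries. Let $\rho$ be the expected number of seeds and $\sigma$ the expected sum of the budgets, both on $G_0$. The expected number of seeds that are hubs is at most $\rho\cdot2jg/n$.

In $G_0$, supporters are adjacent only to supporters. So a neighbor query at a supporter is charged to a seed that is itself a supporter. Each budget is announced before its seed is drawn. The expected total budget of these seeds is therefore at most $\sigma\cdot3dg/n$.

Whatever the history, a neighbor query at a supporter is revealing with probability $j/k$. Thus
$$\frac13\ \le\ \frac{2jg}{n}\,\rho+\frac{3dg}{n}\cdot\frac jk\,\sigma\ \le\ \frac{6dN}{kn}\,(\rho+\sigma).$$
Since $\rho+\sigma$ is the expected cost, the first assertion follows.

For the second, the two runs agree unless some seed is an added vertex. This has probability at most $\rho s/n$. ∎

*Proof of Theorem 1.5.* Let $\kappa=\kappa(d)$, $t=\min\{d,\kappa\}$ and $k=\max\{1,\lfloor(t-1)/2\rfloor\}$. Then $t/4\le k\le\kappa$ and $2k<d$. Lemma 5.1 gives expected cost at least $nt/(72dN)=q(d)/72$.

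Next we count the added vertices. There are at most $4N\le4n$ hubs. If $N\le k$, there are $3d\le3n$ supporters. Otherwise there are at most $6dN/k\le24dN/t$ supporters, which is at most $72n$ by Claim 2.3(3).

Every added vertex has core number at most $2k\le2\kappa$. Indeed, a subgraph of a block with larger minimum degree contains no supporter, and the hubs alone induce at most a matching. So in each $G_i$, the $\lceil\beta d\rceil$-th largest core number is at most $2\kappa$. Since $N_i(d)\ge N$ and $G_i$ has $O(n)$ vertices, property (1) follows. ∎

### 5.2 Power laws

*Proof of Theorem 1.2.* The upper bound in (1) follows from Theorem 1.4 and Claim 2.4. For the upper bound in (2), use Claim 2.4 and Theorem 3.2 with $\lambda=\lfloor B/(|\mathcal A|L)\rfloor$. The proof of Theorem 3.2 is unchanged if $m$ and $\bar d$ are replaced by their known upper bounds $Cn$ and $2C$.

For the lower bounds, take $n_0=\Theta(n)$. Let $G$ be a disjoint union of $n_0$ stars, where the $i$-th star has $\lfloor(n_0/i)^{1/(\gamma-1)}\rfloor$ leaves. Since $\gamma>2$, this graph has $\Theta(n_0)$ vertices and edges. Its maximum degree is $\Delta=\Theta(n^{1/(\gamma-1)})$, and $N(d)=\lfloor n_0/d^{\gamma-1}\rfloor$ for $d\ge2$.

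We choose $n_0/n$ small enough to leave room for the blocks, and add a path to $G$ so that the final graphs have exactly $n$ vertices. The path does not affect $N(d)$ for $d\ge3$.

We apply Lemma 5.1 with $3\le d\le\Delta$ and $N(d)=O(k)$. There are then $O(1)$ blocks, with $O(d)$ supporters, $O(N(d))$ hubs and $O(dk)$ edges in total. The lower bound on the cost is $\Omega(kd^{\gamma-2})$.

Adding components only increases the ccdh. So, for $C$ large enough, $G_0$ and $G_1$ lie in the one-sided class whenever $dk=O(n)$.

For the two-sided class, the hubs add $O(n/d^{\gamma-1})$ to the ccdh at thresholds up to $3d$, which is permitted. The supporters add $O(d)$ at thresholds up to $2k$. Hence both graphs lie in the two-sided class whenever $dk^{\gamma-1}=O(n)$.

For large $n$, the following choices meet these conditions, with the constants chosen so that $k<d/2$ and $d\le\Delta$.

| Class | Order of $d$ | Order of $k$ | Lower bound |
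|---|---|---|---|
| both | $n^{1/\gamma}$ | $d$ | $n^{1-1/\gamma}$ |
| two-sided | $\Delta$ | $(n/\Delta)^{1/(\gamma-1)}$ | $n^{1-1/(\gamma-1)^2}$ |
| one-sided | $\min\{\sqrt n,\Delta\}$ | $d$ | $\min\{n^{(\gamma-1)/2},n\}$ |

This proves the lower bound in (1).

An algorithm that charges at most $B$ neighbor queries to each seed becomes a fixed-budget crawl if it announces $B$ every time. By (1), it draws $\Omega(n^\theta/B)$ seeds in expectation on some graph of the class. In the first row of the table, only $O(n^{1/\gamma})$ vertices are added. So the second assertion of Lemma 5.1 forces $\Omega(n^{1-1/\gamma})$ seeds, whatever the value of $B$. This proves (2). ∎
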